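# The adaptive Fisher statistic and its iterates: exact efficiency for moderately rare change-points

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Min and Zhang (2016) detect change-points shared by $N$ samples with an adaptive Fisher statistic, and report from simulations that it is more powerful than higher criticism. We ask how many samples it saves, and what happens if its averaging step is repeated. We study independent $p$-values as $N\to\infty$, under alternatives that include heteroscedastic normal and generalized normal mixtures in the interior of the moderately sparse regime. At a fixed level, the adaptive Fisher test needs asymptotically half as many samples as higher criticism. Applying its weight matrix $m$ times gives relative efficiency $4^{2m-1}/\binom{4m-2}{2m-1}$. Over a wider class of localized alternatives with decreasing $p$-value density, the efficiency of the original statistic lies between $2/e$ and $2$, and both bounds are sharp. Finally, we let the data choose $m$. The resulting test uses only the ordered $p$-values and has an explicit threshold. In all of the above mixture models at once, it attains the smallest sample size possible when the signal strength is unknown, including the constant. This improves on higher criticism by a factor of order $\sqrt{\log N}$.

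**Keywords and phrases:** change-point detection; adaptive Fisher's method; higher criticism; relative efficiency; Hardy's inequality

## 1. Introduction

A copy number variant that is too faint to call in one person may still be found by pooling a cohort. The screening and ranking algorithm (SaRa) of Niu and Zhang (2012) gives one $p$-value per sample at each marker, and Song, Min and Zhang (2016) considered six ways of pooling them. Their own proposal, the adaptive Fisher statistic, did well in simulations for both rare and common variants. Their theorems, however, give the same guarantee for all six methods. In this paper we determine what the adaptive Fisher statistic gains when carriers are moderately rare, and we show that repeating its averaging step leads to an optimal test.

### 1.1. Statistical model

Fix a marker and a bandwidth, and assume known noise variances. The standardized SaRa statistics of the $N$ samples are independent $N(0,1)$ if the window contains no change. At a change-point with carrier proportion $\rho$, Song, Min and Zhang model them by
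$$(1-\rho)N(0,1)+\rho N(\mu,\eta^2).\tag{1.1}$$
Let $p_i$ be the $p$-value of sample $i$, and let $X_i=-\log p_i$. We consider the more general problem in which the $X_i$ are i.i.d. on $(0,\infty)$ with density
$$H_0:\ e^{-x}\qquad\text{versus}\qquad H_1:\ (1-\rho)e^{-x}+\rho g(x).\tag{1.2}$$
Both $\rho$ and the carrier density $g$ may depend on $N$.

Write $L=\log N$. The level $\alpha$ is either fixed in $(0,1)$, or tends to $0$ with $\log(1/\alpha)=O(L)$. The second case covers a Bonferroni correction for polynomially many markers. Put
$$\ell=\log(L/\alpha).$$

### 1.2. Current methods

Higher criticism attains the detection boundary for many sparse mixtures (Donoho and Jin, 2004; Cai, Jeng and Jin, 2011; Cai and Wu, 2014). In the normal location model, so do the Berk–Jones and other phi-divergence tests (Jager and Wellner, 2007). Jeng, Cai and Li (2013) and Chan and Walther (2015) developed this theory for aligned sequences. A detection boundary determines the sample size only up to a factor $N^{o(1)}$, so it cannot rank the tests that attain it.

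The closest work to ours is at a finer scale. Ingster (2001, 2002) found the iterated-logarithm cost of adaptation in the normal location model. Porter and Stewart (2020) showed that in this model the generalized likelihood ratio test is more powerful than higher criticism at higher order, and that a test based on the empirical moment generating function matches it. They also found a model in which the ranking is partly reversed. Thus the suboptimality of higher criticism and the benchmark for the normal location model are known. The tests that reach this benchmark in those papers are designed for that model.

Several relatives of the adaptive Fisher statistic have been studied. Zhong, Chen and Xu (2013) considered hard thresholding, and found their tests equivalent to higher criticism to leading order near the boundary. Zhang et al. (2018) showed advantages of soft thresholding the log $p$-values for fixed mixtures. Fang, Chang and Tseng (2022) proved that the adaptive Fisher statistic is not Bahadur optimal when $N$ is fixed. Cox and Kartsonaki (2019) and Christ, Hall and Steinsaltz (2024) used partial sums of the exponential spacings that appear below. Repeated integration of an empirical distribution also underlies the higher-order Kolmogorov–Smirnov test of Wang, Smola and Tibshirani (2014).

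### 1.3. Motivations

First, higher criticism examines the $i$th largest of the $X$'s, whereas the adaptive Fisher statistic examines the mean of the $i$ largest. We want the value of this one running mean, measured in samples. For the bell-shaped alternatives defined in Section 3 it is a factor of two, and for the wider class of localized alternatives it is never more.

Second, the weights $\min(1,i/k)$, which Song, Min and Zhang use only to standardize their statistic, form a matrix that can be applied again. We find the gain from each further application.

Finally, the number of applications can be chosen from the data. For bell-shaped alternatives, this gives one test that matches a lower bound valid for all tests, including those that know the parametric family. To our knowledge, the exact constant has not previously been attained by one test across different variances and tail shapes.

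Section 2 defines the statistics, Section 3 states their properties, and Section 4 applies the results to (1.1) and related models. The proofs are in the Appendix.

## 2. Method

### 2.1. The adaptive Fisher statistic in matrix form

Let $p_{(1)}\le\dots\le p_{(N)}$, $X_{(i)}=-\log p_{(i)}$ and $X_{(N+1)}=0$. Under $H_0$, the spacings $\xi_k=k(X_{(k)}-X_{(k+1)})$ are independent standard exponentials (Rényi, 1953). Define the $N\times N$ matrices
$$C_{ik}=\frac{1\{k\le i\}}{i},\qquad M=CC^{\top},\qquad\text{so that}\quad M_{ik}=\frac1{\max(i,k)}=\frac{\min(1,i/k)}{i}.$$
Then $X_{(i)}=(C^\top\xi)_i$, and the mean of $X_{(1)},\dots,X_{(i)}$ is $(M\xi)_i$. Hardy's inequality gives $\|C\|\le2$, so $\|M\|\le4$.

### 2.2. Iterating the weights

Let $e_i$ be the $i$th unit vector, and set
$$a^{0,i}=\frac{Ce_i}{\|Ce_i\|},\qquad a^{m,i}=\frac{M^me_i}{\|M^me_i\|}\ \ (m\ge1),\qquad Z_{m,i}=\sum_{k=1}^Na_k^{m,i}(\xi_k-1).$$
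For $m\ge1$ define
$$W_m=\max_{n_0\le i\le N/2}Z_{m,i}.$$
The statistic $W_1$ is exactly the adaptive Fisher statistic (2.7) of Song, Min and Zhang (2016). We write $W_0$ for their version (2.8) of higher criticism:
$$W_0=\max_{n_0\le i\le N/2}HC_i,\qquad HC_i=\frac{\sqrt N\,(i/N-p_{(i)})}{\sqrt{p_{(i)}(1-p_{(i)})}}.$$
The *test of order $m$* rejects when $W_m$ exceeds its upper $\alpha$ quantile under $H_0$. For these tests we always assume
$$n_0=N^{o(1)},\qquad\text{and }n_0\ge\ell^3\text{ if }\alpha\to0.\tag{2.1}$$
At a fixed level, any fixed $n_0$ is allowed.

A *counting rule* rejects when $p_{(i)}<u_i$ for some $i\le N/2$, where the $u_i$ are arbitrary nonrandom cutoffs. Such a rule makes single-sample calls at each cutoff and counts them. Examples are higher criticism, the one-sided Berk–Jones test on this range of $i$, and the single-sample procedure of Song, Min and Zhang.

### 2.3. The multiple-order test

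**Algorithm: Multiple-order adaptive Fisher test**

1. *Take the orders* $\mathcal M=\{\lceil(1+1/\ell)^j\rceil:j=0,1,\dots\}\cap[1,L^2]$.
2. *For* $m\in\mathcal M$, *take the ranks* $\mathcal I_m=\{\lceil Ne^{-j\sqrt m/\ell}\rceil:j=0,1,\dots\}$ *and set* $y_m=\log(|\mathcal M||\mathcal I_m|/\alpha)$.
3. *Reject if* $Z_{m,i}>\sqrt{2y_m}+\|a^{m,i}\|_\infty\,y_m$ *for some* $m\in\mathcal M$ *and* $i\in\mathcal I_m$.

**Remark 1.** Multiplication by $M$ takes two cumulative sums, so the cost per marker is $O(N\log^2N)$. The norms and thresholds are computed once, without simulation. Giving each scale its own threshold follows Dümbgen and Spokoiny (2001).

## 3. Statistical properties

We consider three questions. How many samples does each order need? How different can the adaptive Fisher test and higher criticism be? Can any test improve on the multiple-order test?

Throughout, $K$ is a constant that may change from line to line. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Define the *profile* and the *information* of (1.2) by
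$$f(x)=\sqrt N\rho\,g(x)e^{x/2}1\{x>0\},\qquad I=\int f^2 .$$

An alternative is **localized** if, for a fixed $\delta\in(0,1/2)$, there is an interval $J\subset[\delta L,(1-\delta)L]$ of length at most $L^{1-\delta}$ such that $\int_{J^c}f^2$ is negligible, and if $1\le I\le L^K$.

It is **bell-shaped** with width $w$ if it is localized with $J=[c-rw,c+rw]$, where $r\sim\log L$ and $w\to\infty$, and if
$$\zeta=\sup_{|u|\le r}\left|\frac{w\,f(c+wu)^2}{I\,\phi(u)}-1\right|\to0 .$$

A **rich family** is a set of at least $L/\{w(\log L)^K\}$ alternatives that are uniformly bell-shaped, have disjoint intervals $J$, and have widths between $w/K$ and $Kw$. It represents ignorance of the signal strength. Section 4 verifies these conditions for (1.1).

Put
$$\kappa_0=1,\qquad \kappa_m=4^{2m-1}\Big/\binom{4m-2}{2m-1}\quad(m\ge1).$$
Thus $\kappa_1=2$, $\kappa_2=16/5$, $\kappa_3=256/63$, and $\kappa_m\sim\sqrt{2\pi m}$.

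**Theorem 1.** *For a bell-shaped alternative and a fixed $m\ge0$, let*
$$I_m=\sqrt{\frac\pi2}\ \frac{w}{\kappa_m}\left(\sqrt\ell-\sqrt{\log w}\right)^2 .$$

a. *Under (2.1), the power of the test of order $m$ tends to $1$ if $\liminf I/I_m>1$. It is at most $\alpha+o(1)$ if $\limsup I/I_m<1$.*

b. *Fix $\epsilon>0$. If every member of a rich family has $I\le(1-\epsilon)I_0$, then every counting rule of level $\alpha$ has average power at most $\alpha+o(1)$ over the family.*

**Remark 2.** For given $\rho$, $g$ and $\alpha$, the information $I$ is proportional to $N$. Multiplying $N$ by a power of $\log N$ changes $I_m$ only by a factor $1+o(1)$. Hence ratios of thresholds are ratios of required sample sizes, and order $m$ needs a fraction $1/\kappa_m$ of the samples that higher criticism needs. By part (b), no choice of cutoffs lets a counting rule close this gap over a rich family.

For profiles of other shapes we need more notation. Let $\psi_0(s)=\frac12e^{s/2}1\{s\le0\}$ and $q(s)=\frac14e^{-|s|/2}$. Let $q_m$ be the $m$-fold convolution of $q$, with $q_0$ the unit mass at zero. Define
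$$\psi_m=q_{m-1}*\psi_0*\psi_0\quad(m\ge1),\qquad \Delta_m=2\sqrt{\kappa_m}\ \psi_m*f\quad(m\ge0).$$
We will see that $\Delta_m(\log(N/i))$ is the shift in $Z_{m,i}$ caused by the carriers. Let $\theta(n)=\sqrt{2\ell}-\sqrt{2\log n}$ and
$$\|\Delta\|_*=\sup_S\frac{\sum_{x\in S}|\Delta(x)|}{|S|\,\theta(|S|)},\qquad R_m=\|\Delta_m\|_*^2 .$$
The supremum is over sets $S\subset\mathbb R$ with $1\le|S|\le L^{1-\delta/2}$ whose points are at least $1$ apart.

**Theorem 2.** *Consider a localized alternative, and assume (2.1).*

a. *For fixed $m\ge0$, the power of the test of order $m$ tends to $1$ if $\liminf R_m>1$. It is at most $\alpha+o(1)$ if $\limsup R_m<1$.*

b. *We have $R_1\le2R_0$. If the carriers' $p$-values have a nonincreasing density, then also $R_1\ge(2/e)R_0$. Neither constant can be improved.*

Since $\Delta_m$ is proportional to $\sqrt N$, the ratio $R_1/R_0$ is the relative efficiency in the sense of Remark 2. In this class, the adaptive Fisher test can save at most half of the samples. Under monotonicity it can need at most about $36\%$ more.

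Our last theorem shows that the multiple-order test removes the factor $w$ from $I_m$, and that no test can do better.

**Theorem 3.** *Let $b=\sqrt{2\log\{L/(\alpha w)\}}$.*

a. *The multiple-order test has size at most $\alpha$ for every $N\ge3$.*

b. *Against a bell-shaped alternative, its power tends to $1$ if $\liminf I/b^2>1$. If $(\zeta^2+w^{-2})\sqrt\ell\to0$, its power is at least $\Phi(\sqrt I-b)-o(1)$.*

c. *Consider any level-$\alpha$ test based on $X_1,\dots,X_N$. Its average power over a rich family is at most the average of $\Phi(\sqrt I-b)$ over the family, plus $\alpha+o(1)$.*

**Remark 3.** The test in part (c) may be designed for the family. Under the rate condition in part (b), the multiple-order test therefore comes within $\alpha+o(1)$ of the best average power. When $\alpha\to0$, it attains the whole limiting power curve.

## 4. Examples

Fix $\gamma>1$ and $\eta>0$ with $\eta^\gamma<2$. Suppose the scan statistic $U$ of a noncarrier has density proportional to $\exp(-|z|^\gamma/\gamma)$, and that of a carrier is distributed as $\mu+\eta U$ with $\mu>0$. The $p$-values may be upper-tailed or two-sided. Put
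$$v_0=\{1-(\eta^\gamma/2)^{1/(\gamma-1)}\}^{-1},\qquad z_0=v_0\mu .$$

**Proposition 1.** *Suppose that $z_0^\gamma/(\gamma L)$ stays in a compact subset of $(0,1)$ and that $1\le I\le L^K$. Then the alternative is bell-shaped, uniformly, with*
$$c=\frac{z_0^\gamma}{\gamma}+O(\log L),\qquad w^2=\frac{(v_0-1)z_0^\gamma}{\gamma-1},\qquad \zeta=O\!\left(\frac{(\log L)^3}{\sqrt L}\right).$$

Here $w\asymp\sqrt L$, so the rate condition in Theorem 3(b) holds. As $z_0^\gamma/(\gamma L)$ ranges over any fixed subinterval of $(0,1)$, we obtain of order $\sqrt L/\log L$ disjoint intervals $J$, and hence a rich family. All three theorems therefore apply to each of these models, and $I_0/b^2\asymp\sqrt{\log N}$.

Model (1.1) is the case $\gamma=2$. For upper-tailed $p$-values,
$$I=\frac{N\rho^2e^{\mu^2/(2-\eta^2)}}{\eta\sqrt{2-\eta^2}},\qquad w=\frac{2\mu\eta}{(2-\eta^2)^{3/2}} .$$
Two-sided $p$-values asymptotically halve $I$. If $\rho=N^{-\beta+o(1)}$, the condition on $z_0$ becomes $1/2<\beta<1-\eta^2/4$. This is the interior of the moderately sparse part of the boundary of Cai, Jeng and Jin (2011).

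**Table 1.** Leading term of the information needed in (1.1), for $\eta=1$ and $1/2<\beta<3/4$. Here $B=\sqrt{\pi/2}\,(\sqrt2-1)^2\approx0.215$. The first three rows assume (2.1).

| Test | $\alpha$ fixed | $\alpha=N^{-A}$ |
|---|---|---|
| Higher criticism | $B\mu\log\log N$ | $\sqrt{2\pi}\,\mu\log(1/\alpha)$ |
| Adaptive Fisher | $\frac12B\mu\log\log N$ | $\frac12\sqrt{2\pi}\,\mu\log(1/\alpha)$ |
| Order 2 | $\frac5{16}B\mu\log\log N$ | $\frac5{16}\sqrt{2\pi}\,\mu\log(1/\alpha)$ |
| Multiple-order test, and lower bound | $\log\log N$ | $2\log(1/\alpha)$ |

## 5. Discussion

On the $-\log p$ axis, the evidence from the carriers forms a bump of width $w$. Higher criticism scans this axis with a window of fixed effective width, and the adaptive Fisher statistic doubles that width. On the same axis $M/4$ acts as one step of a random walk, so its powers give wider and nearly Gaussian windows. The window matches the bump at $m\approx w^2/4$, which is $\mu^2$ when $\eta=1$. The order thus plays the role across samples that the SaRa bandwidth plays along the chromosome.

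The results are asymptotic, and convergence is slow. In Table 1, the leading term for the multiple-order test is below that of the adaptive Fisher test once $\mu$ exceeds about $1.6$ at a polynomially small level, but only once it exceeds about $9.3$ at a fixed level. We have not studied finite-sample power.

Our conditions exclude common variants, as well as the very sparse regime in which the smallest few $p$-values carry the evidence. The optimality statement concerns the pooling of given $p$-values, and does not cover the choice of the single-sample scan statistic.

## Appendix: Proofs

Let $x_k=\log(N/k)$, and let $\nu$ put mass $1/k$ at $x_k$. The total mass of $\nu$ is at most $L+1$, and each unit interval has mass at most $2$. A *block* is a set $\{i:x_i\in[j,j+1)\}$ with $j$ an integer. An index $i$ is *central* if $x_i\in[\delta L/2,(1-\delta/2)L]$. Let $J^+$ be $J$ extended by $(\log L)^2$ on each side. We write "neg" for a negligible term, and note that $\theta(n)\ge\delta\sqrt\ell/4$ for $n\le L^{1-\delta/2}$.

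We use Bernstein's inequality for exponentials (Boucheron, Lugosi and Massart, 2013, Section 2.4). For either sign,
$$P_0\Big(\pm\sum_ka_k(\xi_k-1)>\|a\|\sqrt{2y}+\|a\|_\infty y\Big)\le e^{-y}.\tag{A.1}$$

### A.1. The null distribution

In this subsection $m\ge0$ is fixed and is dropped from $a^{m,i}$ and $Z_{m,i}$.

**Lemma 1.** *For $i,j\le N/2$:*

(i) $0\le a_k^i\le Kk^{-1/2}e^{-|x_i-x_k|/4}$, *and hence* $\|a^i\|_\infty\le Ki^{-1/4}$;

(ii) $a_k^i\ge i^{-1/2}/K$ *for* $i\le k\le2i$;

(iii) $\|a^i-a^j\|\le K|x_i-x_j|^{1/2}$.

*Proof.* In (iii) we may assume $i<j\le2i$. For $m=0$, the claims follow from $(Ce_i)_k=1\{k\ge i\}/k$, $\|Ce_i\|\asymp i^{-1/2}$ and $\|Ce_i-Ce_j\|^2\le(j-i)/i^2$.

Let $m\ge1$. Restricting the matrix products to indices at most $2i$ gives $(M^m)_{ik}\ge1/(2i)$ for $k\le2i$. Also $\|M^me_i\|\le4^{m-1}\|Me_i\|\le4^{m-1}\sqrt{2/i}$. Hence $\|M^me_i\|\asymp i^{-1/2}$, and (ii) follows.

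Since $\sqrt{ik}\,M_{ik}=e^{-|x_i-x_k|/2}$ and $\int e^{-|x-y|/4}\nu(dy)\le K$, induction gives $\sqrt{ik}\,(M^m)_{ik}\le K^me^{-|x_i-x_k|/4}$. This proves (i).

The $k$th entry of $jMe_j-iMe_i$ vanishes for $k\le i$ and lies in $[0,(j-i)/k]$ otherwise. Thus $\|jM^me_j-iM^me_i\|\le4^{m-1}(j-i)/\sqrt i$. Dividing by $\|iM^me_i\|\asymp\sqrt i$ gives (iii). ∎

**Lemma 2.**

a. *Uniformly over blocks $\mathcal B$ and $u\le2\sqrt\ell$,*
$$P_0\big(Z_i>u\text{ for some }i\in\mathcal B\cap[\ell^3,N/2]\big)\le\exp\{-u_+^2/2+o(\ell)\}.$$

b. *Fix $\epsilon>0$, and let $\alpha'$ be $\alpha$ or a constant in $(0,1)$. For large $N$, every set of $n\ge1$ central indices from distinct blocks satisfies*
$$P_0\Big(\max_iZ_i>\sqrt{2\log(n/\alpha')}-\epsilon\sqrt\ell\Big)>\alpha'.$$

c. *Uniformly over thresholds $\lambda_i\in(-\infty,\infty]$, $i\le N/2$,*
$$P_0(Z_i>\lambda_i-1/L\text{ for some }i)\le P_0(Z_i>\lambda_i\text{ for some }i)+o(1).$$

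d. *The test of order $m$ rejects exactly when $Z_i>\lambda_i$ for some $i\le N/2$, where the $\lambda_i$ are nonrandom and equal $\sqrt{2\ell}+o(\sqrt\ell)$ uniformly over central $i$.*

*Proof.* (a) Cut the unit interval into $\lceil\ell^2\rceil$ equal pieces. By (A.1) and Lemma 1(iii), $Z_i-Z_j$ has subexponential norm at most $K|x_i-x_j|^{1/2}$. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the subexponential norm of the oscillation by a constant times the integral of the log covering number. On one piece this is $O(1/\ell)$. The oscillation on a piece therefore exceeds $\ell^{1/4}$ with probability at most $2\exp(-\ell^{5/4}/K)$. Apply (A.1) to one index in each piece, using $\|a^i\|_\infty\le K\ell^{-3/4}$, and add the bounds.

(b) Let $v=\sqrt{2\log(n/\alpha')}=O(\sqrt\ell)$. If $v\le\epsilon\sqrt\ell/2$, Chebyshev's inequality for one $Z_i$ suffices. Otherwise put $u=v-\epsilon\sqrt\ell/4$. Select at least $n/(K\log\ell)$ of the indices, with their $x_i$ more than $2\log\ell$ apart. From each selected $Z_i$, delete the terms with $|x_k-x_i|>\log\ell$.

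By Lemma 1(i), all weights are negligible, and the deleted weights have Euclidean norm $O(\ell^{-1/4})$. By (A.1) with $y=3\ell$, all deleted sums are $O(\ell^{1/4})$ outside an event of probability $o(\alpha)$.

The retained sums $Z_i'$ are independent, and $u^{-2}\log E_0e^{suZ_i'}\to s^2/2$ for every $s$. The Gärtner–Ellis theorem gives $P_0(Z'_i>u)=\exp\{-u^2/2+o(\ell)\}$. Since $v^2-u^2\ge\epsilon^2\ell/16$, the probability in (b) is at least
$$1-\exp(-\alpha'e^{\epsilon^2\ell/64})-o(\alpha)>\alpha'.$$

(c) Let $\xi_k'=(1+L^{-2/3}k^{-1/2})\xi_k$. The Kullback–Leibler divergence between the laws of $\xi'$ and $\xi$ is $O(L^{-1/3})$, so their total variation distance tends to zero. By Lemma 1(ii), replacing $\xi$ by $\xi'$ raises each $Z_i$ by at least $L^{-2/3}(Ki)^{-1}\sum_{k=i}^{2i}\xi_k$. For an infinite sequence of standard exponentials, the strong law gives $\inf_ii^{-1}\sum_{k=i}^{2i}\xi_k>0$ almost surely. So all the increases exceed $1/L$ with probability tending to one, which proves (c).

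(d) Let $m\ge1$. Part (b) with $n\asymp L$ shows that the critical value is at least $\sqrt{2\ell}-o(\sqrt\ell)$. Summing (a) over blocks shows that the maximum over $i\ge\ell^3$ exceeds $(1+\epsilon)\sqrt{2\ell}$ with probability $o(\alpha)$. Smaller indices occur only when $\alpha$ is fixed, and $\max_{i<\ell^3}|Z_i|=O_P(\log\ell)$ by (A.1).

For $m=0$, put $Y_i=X_{(i)}-x_i$. Then
$$HC_i=\frac{2\sqrt i\,\sinh(Y_i/2)}{\sqrt{1-e^{-Y_i}i/N}},\qquad Y_i=\|Ce_i\|Z_i+O(1/i),\qquad i\|Ce_i\|^2=1-\frac iN+O(1/i).$$
The statistic $HC_i$ is decreasing in $p_{(i)}$, so it is an increasing function of $Z_i$. The display shows that $HC_i=Z_i+o(1)$ uniformly for $\ell^3\le i\le N/2$ and $|Z_i|\le2\sqrt\ell$. For $i<\ell^3$, (A.1) with $y=K+2\log i$ gives $\max_i|Y_i|=O_P(1)$, and hence $\max_i|HC_i|=O_P(\log\ell)$. The argument for $m\ge1$ now applies. ∎

### A.2. The shift caused by the carriers

We first reduce to the case where $f$ vanishes outside $J$. Replace each carrier observation outside $J$ by a null observation. This replaces $f$ by $f1_J$ and $\rho$ by $\rho\int_Jg$. The chi-square divergence of the old one-sample law from the new one is at most $KN^{-1}\int_{J^c}f^2$, so the power of every test changes by $o(1)$. By the Cauchy–Schwarz inequality, $\Delta_m$ changes by a uniformly negligible amount. We make this reduction everywhere except in the proofs of Theorem 2(b) and Proposition 1.

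The Fourier transforms of $\psi_m$ and $q_m$ both have modulus $(1+4\omega^2)^{-m}$ for $m\ge1$. Plancherel's identity gives
$$\|\psi_m\|^2=\|q_m\|^2=\frac1{2\pi}\int(1+4\omega^2)^{-2m}d\omega=\frac1{4\kappa_m}.\tag{A.2}$$
Since $\|\psi_0\|^2=1/4$, we have $\Delta_m=\psi_m*f/\|\psi_m\|$ for all $m\ge0$. With $\bar G(x)=\int_x^\infty g$,
$$\Delta_0(x)=\int_0^\infty e^{-s/2}f(x+s)\,ds=\sqrt N\rho\,e^{x/2}\bar G(x).\tag{A.3}$$
After the reduction, $\Delta_0$ vanishes to the right of $J$, and Cauchy–Schwarz gives
$$\Delta_0(x)\le\sqrt Ie^{-\operatorname{dist}(x,J)/2},\qquad|\Delta_0(x)-\Delta_0(y)|\le\sqrt{I|x-y|},\qquad\sqrt N\rho\le\sqrt IN^{-\delta/2}.\tag{A.4}$$
For fixed $m\ge1$, $\Delta_m$ is a multiple of the convolution of $\Delta_0$ with an exponentially decaying density. It therefore satisfies the same Hölder bound up to a constant, and it is negligible outside $J^+$.

On $[\delta L/4,(1-\delta/4)L]$, the atoms of $\nu$ have $k\ge N^{\delta/4}$ and $1/k=(x_k-x_{k+1})\{1+O(1/k)\}$. This gives the following fact about Riemann sums.

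**(R)** Suppose that $\sup|u|$ and the $\frac12$-Hölder constant of $u$, allowing one jump, are at most $L^K$. Suppose also that the integral of $|u|$ outside that interval is negligible under both $\nu$ and Lebesgue measure. Then $\int u\,d\nu=\int u(y)\,dy+\text{neg}$.

**Lemma 3.** *Uniformly over central $i$ and $1\le m\le L^{2-2\delta}$, the vector $4^{-m}\sqrt i\,M^me_i$ is within negligible Euclidean distance of $u^m=(k^{-1/2}q_m(x_k-x_i))_{k\le N}$. Its norm is $\|q_m\|+\mathrm{neg}$, and $\|a^{m,i}\|_\infty$ is negligible.*

*Proof.* Each $q_m$ is symmetric, bounded by $1$ and $1$-Lipschitz. Let $\sigma=L^{\delta-1}$. We have $q(s)\le e^{-\sigma s}$ for all $s$, and $\int e^{\sigma s}q(s)ds=(1-4\sigma^2)^{-1}$. Hence
$$q_m(s)\le(1-4\sigma^2)^{-m}e^{-\sigma|s|}\le Ke^{-\sigma|s|}.$$
This bound and its integral are negligible on $|s|\ge\delta L/4$, so (R) applies below.

The first claim is exact for $m=1$. By (R),
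$$(Mu^m/4)_k=k^{-1/2}\int q(x_k-y)q_m(y-x_i)\,\nu(dy)=u_k^{m+1}+k^{-1/2}\,\text{neg}.$$
Each step thus adds an error of negligible norm. Earlier errors do not grow, because $\|M/4\|\le1$, and there are at most $L^2$ steps. This proves the first claim.

Applying (R) to $q_m^2$ gives the norm, which is at least $1/(KL)$ by (A.2). Every entry of $u^m$ is negligible, because either $k\ge N^{\delta/4}$ or $|x_k-x_i|\ge\delta L/4$. This proves the last claim. ∎

**Lemma 4.** *Under a localized alternative, there are variables $Z^0_{m,i}$ with the joint null law of the $Z_{m,i}$ such that, with probability tending to one:*

a. $Z_{m,i}=Z^0_{m,i}+\Delta_m(x_i)+\mathrm{neg}$, *uniformly over central $i$ and $0\le m\le L^{2-2\delta}$;*

b. *for fixed $m$,* $Z_{m,i}=Z^0_{m,i}+\mathrm{neg}$, *uniformly over $i\le N/2$ with $x_i\notin J^+$.*

*Proof.* Let $\bar F$ be the survival function of $X_i$. The variables $E_i=-\log\bar F(X_i)$ are standard exponentials and have the same ordering as the $X_i$. Compute $Z^0_{m,i}$ from them. By (A.3),
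$$d_j:=X_{(j)}-E_{(j)}=\log\{1-\rho+N^{-1/2}e^{X_{(j)}/2}\Delta_0(X_{(j)})\}.$$
By (A.4), $|d_j|\le K\sqrt IN^{-\delta/2}$. By (A.1) with $y=2L$, with probability tending to one we have $|E_{(j)}-x_j|\le N^{-\delta/5}$ for all $j\ge N^{\delta/2}$. Work on this event. For these $j$ we have $|X_{(j)}-x_j|\le2N^{-\delta/5}$. Expanding the logarithm and using (A.4) gives
$$\sqrt j\,d_j=\Delta_0(x_j)+\text{neg}.\tag{A.5}$$
For smaller $j$, both $X_{(j)}$ and $x_j$ lie to the right of $J$. Then $d_j=\log(1-\rho)$, and (A.5) again holds.

For $m=0$, the shift is $d_i/\|Ce_i\|$, and both claims follow from (A.4) and (A.5).

For $m\ge1$, the shift is $\langle M^{m-1}e_i,Cd\rangle/\|M^me_i\|$. By (A.5) and (R), uniformly in $k$,
$$\sqrt k\,(Cd)_k=\int2\psi_0(x_k-y)\Delta_0(y)\,\nu(dy)+\text{neg}=4(\psi_1*f)(x_k)+\text{neg}.$$
For central $i$ it follows that
$$4^{-m}\sqrt i\,\langle M^{m-1}e_i,Cd\rangle=(\psi_m*f)(x_i)+\text{neg}.$$
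This is immediate for $m=1$, and follows from Lemma 3 and (R) for $m\ge2$. Divide by $4^{-m}\sqrt i\,\|M^me_i\|=\|\psi_m\|+\text{neg}$ to obtain (a).

Finally, $0\le C\le M$ entrywise, so the shift is at most $\sum_ka_k^{m,i}|d_k|$ in absolute value. By Lemma 1(i), (A.4) and (A.5), this is at most $KL\sqrt Ie^{-\operatorname{dist}(x_i,J)/4}+\text{neg}$. This proves (b). ∎

### A.3. Proof of Theorem 2

(a) Suppose $\liminf R_m>1$. For some $\epsilon>0$ and all large $N$, the average of $\Delta_m$ over some admissible set $S$ of size $s$ is at least $(1+2\epsilon)\theta(s)$. By Jensen's inequality,
$$\frac1s\sum_{n\le s}\theta(n)-\theta(s)\le\frac1s\sum_{n\le s}\sqrt{2\log(s/n)}\le\sqrt2 .$$
Hence, for some $n$, the $n$th largest value of $\Delta_m$ on $S$ is at least $(1+\epsilon)\theta(n)$. The top $n$ points lie in $J^+$. Moving each by a negligible distance gives $n$ central indices in distinct blocks with $\Delta_m(x_i)\ge(1+\epsilon)\theta(n)-o(1)$.

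Apply Lemma 2(b) with $\alpha'$ arbitrarily close to $1$, and then Lemma 4(a). The largest $Z_{m,i}$ among these indices is at least
$$\sqrt{2\log n}+(1+\epsilon)\theta(n)-o_P(\sqrt\ell)=\sqrt{2\ell}+\epsilon\theta(n)-o_P(\sqrt\ell).$$
By Lemma 2(d), the power tends to one.

Now suppose $\|\Delta_m\|_*\le1-\epsilon$. By Lemmas 4(b) and 2(c), rejection at an index with $x_i\notin J^+$ has probability at most $\alpha+o(1)$.

The blocks meeting $J^+$ consist of central indices, and there are at most $L^{1-\delta/2}$ of them. Treat the even and the odd blocks separately. In each class, the $n$th largest block maximum of $\Delta_m$ is at most $(1-\epsilon)\theta(n)$, by the definition of $\|\cdot\|_*$. Rejection in that block requires
$$Z^0_{m,i}>\sqrt{2\log n}+\epsilon\theta(n)-o(\sqrt\ell)$$
for one of its indices. By Lemma 2(a), this has probability at most $n^{-1}e^{-\ell/K}$. The sum over $n\le L$ tends to zero, since $\log L\le\ell$.

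(b) The norm $\|\cdot\|_*$ is monotone and translation invariant, so convolution with a probability density does not increase it. Since $\Delta_1=\sqrt2\,\psi_0*\Delta_0$, we get $R_1\le2R_0$.

If the $p$-value density is nonincreasing, then $e^x\bar G(x)$ is nondecreasing. Also $\bar G$ is nonincreasing. By (A.3), $\Delta_0(y)\ge\Delta_0(x)e^{-|y-x|/2}$ for all $x$ and $y$. Therefore
$$\Delta_1(x-1)\ge\frac{\Delta_0(x)}{\sqrt2}\int_0^\infty e^{-s/2-|s-1|/2}ds=\sqrt{2/e}\ \Delta_0(x),$$
and $R_1\ge(2/e)R_0$.

For sharpness we use a bound that is needed again below. Suppose $0\le\Delta\le d$, and suppose the sum of $\Delta$ over any $1$-separated set is at most $Kwd$, where $1\le w\le L^{1-\delta}$. Then
$$\|\Delta\|_*\le\{1+o(1)\}\,d/\theta(w).\tag{A.6}$$
Indeed, if $|S|\le w\ell$ then $\theta(|S|)\ge\theta(w)-\sqrt{2\log\ell}$. If $|S|>w\ell$, the average of $\Delta$ over $S$ is at most $Kd/\ell$.

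Let the carriers' $p$-values be uniform on $(0,N^{-1/2})$, choose $\rho$ so that $1\le I\le L^K$, and put $c=L/2$. This alternative is localized, and
$$\Delta_0(c-s)=\sqrt I\,e^{-|s|/2},\qquad\Delta_1(c-s)=\sqrt{I/2}\,(1+s_+)e^{-|s|/2}.$$
The squared maxima are $I$ and $2I/e$. Using (A.6) with $w=1$ for the upper bounds and singletons for the lower bounds gives $R_1/R_0\to2/e$.

By (A.7) below, $R_1/R_0\to2$ for every bell-shaped alternative. This includes the normal location model, whose $p$-value density is decreasing. ∎

### A.4. Proof of Theorem 1

(a) Let $f_0^2=I/(\sqrt{2\pi}\,w)$. We have $f(x)\le\{1+o(1)\}f_0e^{-(x-c)^2/(4w^2)}$. So (A.6) gives
$$\|\psi_m*f\|_*\le\|f\|_*\le\{1+o(1)\}f_0/\theta(w).$$
For the reverse inequality, take $S=\{c+1,\dots,c+\lceil w/\ell\rceil\}$. Since $\psi_m$ is a fixed probability density and $w\to\infty$, we have $\psi_m*f\ge\{1-o(1)\}f_0$ on $S$. Also $\theta(|S|)\le\theta(w)+\sqrt{2\log\ell}$. Hence
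$$R_m\sim\frac{4\kappa_mf_0^2}{\theta(w)^2}=\frac I{I_m},\tag{A.7}$$
and Theorem 2(a) applies.

(b) A counting rule rejects when $Z_{0,i}>\lambda_i$ for some $i\le N/2$. For each member of the family, Lemmas 4(b) and 2(c) bound the probability of rejection outside its interval $J^+$ by $\alpha+o(1)$. Moreover, for large $N$, every member satisfies
$$\Delta_0\le2\sup f\le d:=(1-\epsilon/3)\theta(w).$$

Order the blocks that consist of central indices by their smallest threshold. There are at most $L$ of them. Because the rule has level $\alpha$, Lemma 2(b) shows that all thresholds in the $n$th block are at least $v_n-o(\sqrt\ell)$, where $v_n=\sqrt{2\log(n/\alpha)}\le\sqrt{2\ell}$.

On the event of Lemma 4, rejection in that block requires some $Z^0_{0,i}>v_n-d-o(\sqrt\ell)$. The function $v^2-(v-d)_+^2$ is increasing on $v\ge0$. So Lemma 2(a) bounds the probability by
$$e^{-(v_n-d)_+^2/2+o(\ell)}\le\frac Ln\,e^{-(\sqrt{2\ell}-d)^2/2+o(\ell)}\le\frac{L}{nw}\,e^{-\ell/K}.$$
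Each block meets at most $K(\log L)^2$ of the intervals $J^+$. Sum over blocks and members, and divide by the size of the family. The result is at most $(\log L)^Ke^{-\ell/K}$, which tends to zero. ∎

### A.5. Proof of Theorem 3

(a) By (A.1), the size is at most $\sum_{m\in\mathcal M}|\mathcal I_m|e^{-y_m}=\alpha$.

(b) The grids contain $m$ and a central $i$ with
$$m\le w^2/4,\qquad4m/w^2=1+O(\ell^{-1}+w^{-2}),\qquad|x_i-c|\le Kw/\ell .$$
We have $|\mathcal M|=O(\ell^2)$ and $|\mathcal I_m|=O(L\ell/w)$, so $y_m\le b^2/2+O(\log\ell)$. Also $b^2\asymp\ell$, and $\|a^{m,i}\|_\infty$ is negligible by Lemma 3. The threshold for $Z_{m,i}$ is therefore at most $b+o(1)$.

By the Berry–Esseen theorem, $Z^0_{m,i}$ is asymptotically standard normal. By Lemma 4(a), the power is at least $\Phi(\Delta_m(x_i)-b)-o(1)$.

It remains to compute $\Delta_m(x_i)$. The phase of $\hat\psi_m(\omega)$ has absolute value $2\arctan(2|\omega|)\le4|\omega|$. Together with $0\le y-\log(1+y)\le y^2/2$ for $y\ge0$, this gives
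$$|\hat\psi_m(\omega)-e^{-4m\omega^2}|\le(4|\omega|+8m\omega^4)(1+4\omega^2)^{-m}.$$
Scale all the following functions to have unit $L^2$ norm. By Plancherel's identity, $\psi_m(x_i-\cdot)$ is within $O(m^{-1/2})$ of the $N(x_i,8m)$ density. By the choice of $m$ and $i$, that density is within $O(\ell^{-1}+w^{-2})$ of the $N(c,2w^2)$ density. By the bell shape, the latter is within $O(\zeta)+\text{neg}$ of $f$.

Two unit vectors at distance $s$ have inner product $1-s^2/2$. Hence
$$\Delta_m(x_i)=\sqrt I\,\{1-O(\zeta^2+w^{-2}+\ell^{-2})\}.$$
This proves the first assertion. Under the rate condition, $\Delta_m(x_i)=\sqrt I-o(1)$ when $\sqrt I\le2b$, and the power tends to one when $\sqrt I>2b$. This proves the second.

(c) We use the classical method of truncated likelihood ratios. Index the family by $j=1,\dots,n$. The likelihood ratio of member $j$ is
$$\Lambda_j=\prod_{i=1}^N\{1+\chi_j(X_i)\},\qquad\chi_j(x)=N^{-1/2}f_j(x)e^{x/2}-\rho_j .$$
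Write $I^{(j)}$ for its information. Then $E_0\chi_j=0$, $NE_0\chi_j^2=I^{(j)}+\text{neg}$, and $\sup|\chi_j|$ is negligible. By Taylor expansion, under member $j$ the variable $\log\Lambda_j$ has mean $I^{(j)}/2+o(1)$ and variance $I^{(j)}+o(1)$.

Let $t=n/(\alpha\ell)$ and $b'=\sqrt{2\log t}$. Since the family is rich, $b'\ge b-o(1)$ for the value of $b$ of every member. The Berry–Esseen theorem gives
$$E_0(\Lambda_j-t)_+\le P_j(\Lambda_j>t)=\Phi\!\left(\frac{I^{(j)}-b'^2}{2\sqrt{I^{(j)}}}\right)+o(1)\le\Phi\big(\sqrt{I^{(j)}}-b\big)+o(1).$$
The last step uses $(x^2-y^2)/(2x)\le x-y$ for $x>0$.

Let $U_j=\min(\Lambda_j,t)$, so that $E_0U_j\le1$ and $\operatorname{Var}_0U_j\le t$. The ratio $\Lambda_j$ equals $(1-\rho_j)^N$ times one factor of at least $1$ for each observation in the $j$th interval. Given the numbers of observations in these disjoint intervals, the $U_j$ are therefore independent under $H_0$, and the conditional mean of $U_j$ is a nondecreasing function of the $j$th count. Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Thus the average $\bar U$ has variance at most $t/n$.

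For a test $\varphi$ with $0\le\varphi\le1$ and $E_0\varphi\le\alpha$, Cauchy–Schwarz now gives
$$E_0\varphi\bar U\le\alpha+\sqrt{\alpha t/n}=\alpha+\ell^{-1/2}.$$
Its average power is at most $E_0\varphi\bar U+n^{-1}\sum_jE_0(\Lambda_j-t)_+$, which proves (c). ∎

### A.6. Proof of Proposition 1

Let $g_0$ and $g_1$ be the densities of the scan statistic for noncarriers and carriers. First take upper-tailed $p$-values, and let $x(z)=-\log\int_z^\infty g_0$. By a change of variables, $f^2/I$ is the density of $x(V)$, where $V$ has density proportional to
$$\frac{g_1(z)^2}{g_0(z)}\propto\exp\{-\mu^\gamma\Psi(z/\mu)\},\qquad\Psi(v)=\frac{2\eta^{-\gamma}|v-1|^\gamma-|v|^\gamma}{\gamma}.$$
The derivative $\Psi'(v)$ has the sign of $(2\eta^{-\gamma})^{1/(\gamma-1)}(v-1)-v$. So $\Psi$ has its unique minimum at $v_0>1$. It grows like $|v|^\gamma$, it is smooth near $v_0$, and
$$\Psi''(v_0)=(\gamma-1)v_0^{\gamma-2}/(v_0-1)>0 .$$
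Let $s=\mu^{1-\gamma/2}/\sqrt{\Psi''(v_0)}$. Since $\mu^\gamma\asymp L$, Taylor expansion shows that $(V-z_0)/s$ has density $\phi(u)\{1+O((\log L)^3/\sqrt L)\}$ on $|u|\le2\log L$. Its mass outside $|u|\le(\log L)/2$ is negligible.

As $z\to\infty$, we have $x(z)=z^\gamma/\gamma+O(\log z)$ and $x'(z)=z^{\gamma-1}\{1+O(z^{-\gamma})\}$. Take $c=x(z_0)$ and $w=z_0^{\gamma-1}s$, which agrees with the stated width. For $|u|\le2\log L$,
$$s\,x'(z_0+su)=w\{1+O(\log L/\sqrt L)\}.$$
A second change of variables gives the bell shape with $r=\log L$ and the stated $\zeta$. Since $w\asymp\sqrt L$, the interval $J$ meets the requirements for a small enough $\delta$.

For two-sided $p$-values, restrict to $z>0$, subtract $\log2$ from $x(z)$, and replace $g_1(z)$ by $g_1(z)+g_1(-z)$. The ratio $g_1(-z)/g_1(z)$ is at most $1$ for $z>0$ and is negligible near $z_0$, so the same argument applies. ∎
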